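# The Sample Complexity of Probabilistic Automata Is Doubly Logarithmic in the Sequence Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labeled sequences are needed to learn a classifier whose memory is updated at random. For probabilistic automata with $n$ states and $k$ letters, on sequences of length at most $T$, the best known bound is of order $kn^2\log T$, and it was not known whether any dependence on $T$ is necessary. We show that, for all $n,k\ge2$ and $T\ge n^3$, the agnostic sample complexity is
$$\Theta\!\left(\frac{kn^3\log\big(1+\frac{\log T}{n}\big)+\log(1/\delta)}{\varepsilon^2}\right).$$
For automata of a fixed size, it therefore grows as $\log\log T$. The upper bound treats each memory update as a randomized decision and applies the agent-state policy gradient identity of Kar et al. (2026). This reduces the problem to bounding the variation of a martingale that takes at most $n$ values at each time. The lower bound stores many bits in each transition probability and reads them back with nested amplifiers. We also prove that noisy recurrent networks with $w$ weights require $\Omega(w\log T)$ samples when $\mathrm{polylog}(T)\le w\le\sqrt T$, so the logarithm in the known upper bound for these networks cannot be removed.

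## 1 Introduction

Recurrent models process a sequence by applying one update rule repeatedly to an internal state. Their number of parameters does not depend on the length $T$ of the sequence, but their sample complexity can. A small change in a parameter acts at every step, so long inputs may expose many of its digits. For noiseless sigmoid networks, the resulting cost is at least linear in $T$ (Koiran and Sontag, 1998; Fathollah Pour and Ashtiani, 2023).

Randomness in the update reduces this cost. The basic model of a random recursive memory is the probabilistic automaton (Rabin, 1963), for which order $\log T$ samples suffice (Balle and Mohri, 2018). The same holds for sigmoid networks with Gaussian noise (Fathollah Pour and Ashtiani, 2023). In both cases, one update is approximated to accuracy about $1/T$ and the errors are added. To our knowledge, no lower bound that grows with $T$ was known for either model.

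There are two natural guesses for automata. The dependence on $T$ might disappear, as it does for deterministic and nondeterministic automata (Ishigami and Tani, 1997). Alternatively, errors might really accumulate at a polynomial rate, which would suggest that $\log T$ is optimal.

We show that both guesses are wrong. Our starting point comes from non-Markovian reinforcement learning, where Kar et al. (2026) differentiate the expected reward with respect to the agent's memory dynamics by treating the next memory state as part of the action. For an automaton, their identity shows that a perturbed transition matters only to the extent that it changes the expected final output. With finitely many states, the expected sum of these changes is only polylogarithmic in $T$.

### 1.1 Main contributions

**Optimal sample complexity of probabilistic automata.** We determine the agnostic sample complexity up to absolute constants, jointly in the number of states, alphabet size, length, accuracy and confidence, whenever $T\ge n^3$ (Theorem 5). Each of the $kn^2$ parameters contributes order $\log T$ until $\log T$ reaches $n$, and order $n\log\log T$ for much longer sequences. Empirical risk minimization attains this rate, and the lower bound holds for improper learners.

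**A polylogarithmic bound on the policy gradient.** The sensitivity of an automaton to relative changes in its transition probabilities is at most $(3+3\log T/n)^{8n}$ (Lemma 1 and Theorem 2). No mixing assumption is needed.

**A lower bound for noisy recurrent networks.** We prove an $\Omega(w\log T)$ lower bound for networks with $w$ weights, even at a constant noise level (Theorem 6).

### 1.2 Related work

Ishigami and Tani (1997) show that deterministic and nondeterministic automata have VC dimensions $\Theta(kn\log n)$ and $\Theta(kn^2)$. Abe and Warmuth (1992) give polynomial sample bounds for probabilistic automata as generative models. The closest result to ours is that of Balle and Mohri (2018). For weighted automata with weights of norm at most one, which include probabilistic automata, they obtain a Rademacher bound of order $\sqrt{kn^2\log(mT)/m}$ from $m$ samples. Fathollah Pour and Ashtiani (2023) prove a sample bound of $\widetilde O(w\log(T/\sigma))$ for sigmoid recurrent networks with noise level $\sigma$.

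Our sensitivity bound builds on work on the coin problem for branching programs (Brody and Verbin, 2010; Steinberger, 2013). Appendix A identifies the ingredients taken from that work and from elsewhere.

**Notation.** We write $[n]=\{1,\dots,n\}$. The logarithm $\log$ has base two and $\ln$ is natural. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. We set
$$B=n\log\Big(1+\frac{\log T}{n}\Big),\qquad D=kn^2B .$$

## 2 Probabilistic automata

### 2.1 Agent state and the learning problem

A probabilistic automaton has state space $[n]$, alphabet $[k]$ and a fixed initial state $S_0$. It is specified by a kernel $\nu(s'\mid s,o)$ and an output map $\phi:[n]\to[0,1]$. On a word $x=(o_1,\dots,o_\tau)$, it draws
$$S_t\sim\nu(\cdot\mid S_{t-1},o_t),\qquad t\in[\tau],$$
and predicts the label $1$ with probability $\phi(S_\tau)$. In the terminology of Kar et al. (2026), $\nu$ is the agent state dynamics and $\phi$ is the control policy. The acceptance probability is
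$$f_{\nu,\phi}(x)=\mathbb E[\phi(S_\tau)].$$
Let $\mathcal F_{n,k,T}$ be the class of these functions on words of length at most $T$.

Given a distribution of labeled words $(X,Y)$ with $Y\in\{0,1\}$, the risk of a $[0,1]$-valued predictor is $L(f)=\mathbb E|f(X)-Y|$. This is the probability that its randomized prediction is wrong. The **sample complexity** $m(\mathcal F,\varepsilon,\delta)$ is the least $m$ for which some learner, given $m$ independent examples from any distribution, returns $\hat f$ with
$$L(\hat f)\le\inf_{f\in\mathcal F}L(f)+\varepsilon$$
with probability at least $1-\delta$. The predictor $\hat f$ need not belong to $\mathcal F$.

We say that $\mathcal F$ **shatters** $x_1,\dots,x_d$ if, for every $y\in\{0,1\}^d$, some $f\in\mathcal F$ satisfies $|f(x_i)-y_i|\le1/4$ for all $i$.

### 2.2 Policy gradient for probabilistic automata

Once the word is fixed, $(S_t)$ is a time-inhomogeneous Markov chain. Let $V_t(s)$ be the expectation of $\phi(S_\tau)$ when this chain is started from $s$ at time $t$. The value process $V_t(S_t)$ is a martingale. Define
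$$\Lambda(n,T)=\sup\ \sum_{t=1}^{\tau}\mathbb E\big|V_t(S_t)-V_{t-1}(S_{t-1})\big|,$$
where the supremum is over all $\tau\le T$, all time-inhomogeneous chains on $[n]$ with a fixed initial state, and all $\phi:[n]\to[0,1]$.

**Lemma 1 (Stability under relative perturbations).** *Let $\nu,\nu'$ be strictly positive kernels with $e^{-\eta}\le\nu'/\nu\le e^{\eta}$ entrywise. For every $\phi$ and every word $x$ of length at most $T$,*
$$|f_{\nu,\phi}(x)-f_{\nu',\phi}(x)|\le(e^\eta-1)\,\Lambda(n,T).$$

The proof is in Appendix B.1. A general bounded martingale can have variation of order $\sqrt T$. Having only $n$ states forces a much smaller variation.

**Theorem 2 (Variation of the value process).** *For $T\ge n\ge2$,*
$$\Lambda(n,T)\le\min\Big\{T,\ \Big(3+\frac{3\log T}{n}\Big)^{8n}\Big\}\le2^{24B}.$$

Appendix B.2 contains the proof. It uses the policy gradient identity a second time, to express the variation as a quantity that is linear in the reward and can therefore be conditioned on part of the randomness.

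### 2.3 Sample complexity guarantees

The preceding results show that each transition probability can be stored in floating-point form, with $O(\log\log T)$ bits for the exponent and $O(B)$ bits for the mantissa.

**Theorem 3 (Covering numbers).** *For $T\ge n\ge2$ and $\gamma\in(0,1]$, the class $\mathcal F_{n,k,T}$ has a $\gamma$-cover in the supremum norm whose size $\mathcal N(\gamma)$ satisfies*
$$\log\mathcal N(\gamma)\le Ckn^2\big(B+\log(1/\gamma)\big).$$

Conversely, order $B$ bits can be recovered from each of order $kn^2$ parameters.

**Theorem 4 (Shattering).** *For $n,k\ge2$ and $T\ge n^3$, the class $\mathcal F_{n,k,T}$ shatters at least $cD$ words.*

Together these give the main result.

**Theorem 5 (Sample complexity of probabilistic automata).** *Let $n,k\ge2$, $T\ge n^3$, $0<\varepsilon\le1/16$ and $0<\delta\le1/10$. Then*
$$c\,\frac{D+\log(1/\delta)}{\varepsilon^2}\ \le\ m(\mathcal F_{n,k,T},\varepsilon,\delta)\ \le\ C\,\frac{D+\log(1/\delta)}{\varepsilon^2}.$$
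*The upper bound is attained by empirical risk minimization and holds for all $T\ge n$.*

The proofs are given in Appendices B.3–B.5.

**Remark.** Without a bound on the length, even two-state automata on two letters are not learnable, since $D\to\infty$ as $T\to\infty$. Theorems 3 and 4 also show that $\Theta(D)$ bits are necessary and sufficient to describe an automaton to within $1/5$ on all words of length at most $T$. For necessity, note that functions realizing different labelings of a shattered set are at distance at least $1/2$.

## 3 Noisy recurrent networks

We next consider the model of Fathollah Pour and Ashtiani (2023). A noisy layer is a random map
$$z\mapsto\psi\big(W(z+\sigma\xi)\big),$$
where $\xi$ is a fresh standard Gaussian vector and $\psi(y)=(1+e^{-y})^{-1}-1/2$ acts coordinatewise. A noisy recurrent network is a composition of such layers. At time $t$, it maps $(h_{t-1},o_t)$ to $(h_t,y_t)$, where $h_0=0$, $o_t$ is an input vector and $y_t$ is a scalar. Its prediction is $1/2+\mathbb E[y_T]$. An architecture fixes all the dimensions, and its number of weights is the total number of matrix entries.

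**Theorem 6 (Lower bound for noisy recurrent networks).** *Let $T\ge C$, $0<\sigma\le1$ and $(\log T)^C\le w\le\sqrt T$. There is an architecture with at most $w$ weights whose networks shatter at least $cw\log T$ sequences of length $T$ with coordinates in $[-1/2,1/2]$. For $\varepsilon\le1/16$ and $\delta\le1/10$, its sample complexity is at least*
$$c\,\frac{w\log T+\log(1/\delta)}{\varepsilon^2}.$$
*The same bound holds when $\mathbb E[y_T]$ is evaluated by the ramp loss with any margin at most $1/4$.*

See Appendix C for the proof. In this range, and for $\sigma\ge1/T$, the theorem matches the leading term $w\log(T/\sigma)$ of the known upper bound. The contrast with Theorem 5 arises because $\mathrm{polylog}(T)$ noisy neurons can maintain a counter with $T$ values.

## 4 Conclusion

We determined the sample complexity of probabilistic automata for all $T\ge n^3$. Its dependence on the length changes from logarithmic to doubly logarithmic when $T$ is exponential in the number of states. The upper bound follows from viewing memory updates as decisions and bounding the resulting policy gradient by the variation of the value process. For noisy networks that are large enough to count, we showed that the logarithm is necessary.

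Our results are statistical and do not provide an efficient learning algorithm. They also leave open the exact rates for automata with $T<n^3$ and for networks outside the range of Theorem 6.

## Appendix A. Extended related work

The identity behind Lemma 1 is the terminal-reward case of the episodic policy gradient theorem of Kar et al. (2026), with the value subtracted as a baseline. It belongs to the family of likelihood-ratio gradients (Williams, 1992), which Meuleau et al. (1999) applied to finite-state controllers. Kar et al. allow the environment to react to the entire history, and their regularity bounds are polynomial in the horizon. Here the word does not react to the automaton, so the value depends on the past only through the current state.

The relabeling and collision arguments in Lemma 7 are due to Brody and Verbin (2010). Conditioning on interleaved sets of steps is due to Steinberger (2013). These ideas give a bound of $O(\log N)^{W-2}$ for programs of length $N$ and width $W$; see also Steinke, Vadhan and Wan (2017). We add a potential function that tolerates layers whose width fails to decrease. It replaces $\log N$ by $3+(\log N)/W$ in the base, at the price of a constant factor in the exponent. This is what makes Theorem 5 tight near $\log T=n$. Rossman (2018) obtained an improvement of the same form for bounded-depth formulas.

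Multiplicative rounding of probabilities appears in Abe and Warmuth (1992). Nested amplification goes back to Valiant (1984) and is used in work on the coin problem. Tests based on runs are standard in finite-memory inference (Berg, Ordentlich and Shayevitz, 2024). Reading bits out of real parameters is a standard route to capacity lower bounds (Bartlett, Maiorov and Meir, 1998; Koiran and Sontag, 1998).

## Appendix B. Results related to probabilistic automata

### B.1 Policy gradient and stability

**Proof of Lemma 1.** For $u\in[0,1]$, let $\nu_u=(1-u)\nu+u\nu'$ and $J(u)=f_{\nu_u,\phi}(x)$. Define the score
$$Z_t=\partial_u\ln\nu_u(S_t\mid S_{t-1},o_t).$$
Since $|\nu'-\nu|\le(e^\eta-1)\min\{\nu,\nu'\}$, we have $|Z_t|\le e^\eta-1$. Since each row of $\nu_u$ sums to one, $\mathbb E_u[Z_t\mid S_0,\dots,S_{t-1}]=0$.

Differentiate the finite sum over state trajectories and apply the tower property. With values computed under $\nu_u$, this gives
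$$J'(u)=\sum_t\mathbb E_u[\phi(S_\tau)Z_t]=\sum_t\mathbb E_u\big[\big(V_t(S_t)-V_{t-1}(S_{t-1})\big)Z_t\big].$$
Thus $|J'(u)|\le(e^\eta-1)\Lambda(n,T)$. Integrating over $u$ proves the claim. ∎

### B.2 Variation of the value process

We first treat chains driven by fair coins. A **binary program** $\mathcal P$ of length $N\ge0$ consists of finite nonempty layers $U_0,\dots,U_N$ with $|U_0|=1$, maps $g_t^+,g_t^-:U_{t-1}\to U_t$, and a reward $v_N:U_N\to[0,1]$. Its width is $\max_t|U_t|$.

For independent uniform signs $\xi_t$, let $X_t=g_t^{\xi_t}(X_{t-1})$ and $R=v_N(X_N)$. Define
$$v_{t-1}=\tfrac12\big(v_t\circ g_t^++v_t\circ g_t^-\big),\qquad a_t=\tfrac12\big(v_t\circ g_t^+-v_t\circ g_t^-\big).$$
Then $v_t(X_t)-v_{t-1}(X_{t-1})=\xi_ta_t(X_{t-1})$, so the variation of the value process is
$$I(\mathcal P)=\sum_{t=1}^N\mathbb E|a_t(X_{t-1})|.$$
The tower property gives the policy gradient identity for the $t$-th coin:
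$$\mathbb E[R\,\xi_t]=\mathbb E[a_t(X_{t-1})].\tag{1}$$

**Lemma 7.** *A binary program of length $N\ge2$ and width at most $W$ satisfies*
$$I(\mathcal P)\le2\Big(3+\frac{\log N}{W}\Big)^{3W}.$$

**Proof.** Fix an integer $M\ge3$, put $\kappa=2^{M-1}$, and define the potential
$$\Psi(\mathcal P)=\sum_{t=1}^{N-1}\kappa^{|U_t|}.$$
We show by induction on $r\ge0$ that every binary program, of any length, satisfies
$$I(\mathcal P)\le M^r\big(1+2^{-(M-2)r}\,\Psi(\mathcal P)\big).\tag{2}$$
For $r=0$, this follows from $I(\mathcal P)\le N\le1+\Psi(\mathcal P)$. Now let $r\ge1$.

*Relabeling.* Wherever $a_t(u)<0$, exchange $g_t^+(u)$ and $g_t^-(u)$. This preserves the law of $(X_t)$, the values, $I$ and $\Psi$. We may therefore assume that $a_t\ge0$ everywhere.

Call step $t$ *active* if $a_t$ is not identically zero. At an active step, $g_t^+$ and $g_t^-$ cannot both be bijections, because then $\sum_ua_t(u)$ would be zero.

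*Conditioning.* Number the active steps in increasing order, and divide them into classes $E_1,\dots,E_M$ according to their number modulo $M$. Fix $j$, write $E_j=\{t_1<\dots<t_p\}$, and put $t_{p+1}=N+1$. Condition on all signs outside $E_j$. Let
$$G_i:U_{t_i}\to U_{t_{i+1}-1}$$
be the composition of the fixed maps strictly between steps $t_i$ and $t_{i+1}$.

The remaining signs drive a binary program $\mathcal P_j$ of length $p$ with the same reward $R$. Its layers are $U'_0=\{X_{t_1-1}\}$ and $U'_i=G_i(U_{t_i})$, and its maps are $G_i\circ g_{t_i}^{\pm}$. Applying (1) first to $\mathcal P$ and then to each $\mathcal P_j$ gives
$$I(\mathcal P)=\sum_{j=1}^M\sum_{t\in E_j}\mathbb E[R\,\xi_t]\le\sum_{j=1}^M\mathbb E\,I(\mathcal P_j).\tag{3}$$

*Decrease of the potential.* Fix $1\le i<p$. Let $w$ be the largest size among the layers $U_{t_i},\dots,U_{t_{i+1}-1}$. If one of them has size less than $w$, then $|U'_i|\le w-1$.

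Otherwise, all of them have size $w$, and $|U'_i|=w$ only if every map composing $G_i$ is a bijection. These maps include $M-1$ active steps. Each of those is a bijection with probability at most $1/2$, independently of the others. In both cases, therefore,
$$\mathbb E\,\kappa^{|U'_i|}\le\kappa^{w-1}+2^{-(M-1)}\kappa^w=2^{-(M-2)}\kappa^w\le2^{-(M-2)}\sum_{t=t_i}^{t_{i+1}-1}\kappa^{|U_t|}.$$
For $1\le i<p$, these index ranges are disjoint subsets of $[N-1]$. Hence
$$\mathbb E\,\Psi(\mathcal P_j)\le2^{-(M-2)}\Psi(\mathcal P).$$
Applying the induction hypothesis to each $\mathcal P_j$ in (3) proves (2).

*Choice of parameters.* Take $M=2+\lceil(\log N)/W\rceil$ and $r=3W$. Then
$$\log\Psi(\mathcal P)\le\log N+(M-1)W\le3(M-2)W.$$
Thus (2) gives $I(\mathcal P)\le2M^{3W}$, as required. ∎

**Proof of Theorem 2.** The bound $\Lambda\le T$ is immediate. For the other bound, fix a chain of length $1\le\tau\le T$. We approximate it by a binary program.

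A transition from $s$ can be sampled by offering the states $1,\dots,n-1$ in turn, accepting each with the appropriate conditional probability, and taking $n$ if all are refused. Put $b=\lceil\log(3nT^2)\rceil$. Replace each acceptance probability by a number $j2^{-b}$, with $0\le j<2^b$, at distance at most $2^{-b}$.

Each transition law changes by at most $n2^{-b}$ in total variation. By coupling, the trajectory law changes by at most $\zeta=Tn2^{-b}$ in total variation, and each value $V_t(s)$ changes by at most $\zeta$. The variation of the value process thus changes by at most $3T\zeta\le1$.

To simulate one step of the rounded chain, use an old and a new copy of $[n]$, together with one state called *undecided*. Process the pairs $(s,s')\in[n]\times[n-1]$ in lexicographic order, spending $b$ fair bits on each.

If the program is in old state $s$ when the pair $(s,s')$ begins, it compares these bits with the binary expansion of the corresponding $j$, most significant bit first. It remains undecided while they agree. It moves to new state $s'$ if the random integer is smaller than $j$, and otherwise returns to old state $s$ and waits for the next pair. All other states wait. The last map of the step also sends any remaining old state to new state $n$ and renames the new states as old.

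The resulting program has width at most $W=2n+1$ and length $2\le N\le Tn^2b\le T^6$. At the ends of simulated steps, its value process is that of the rounded chain. The triangle inequality and Lemma 7 give
$$\Lambda(n,T)\le1+2\Big(3+\frac{3\log T}{n}\Big)^{6n+3}\le\Big(3+\frac{3\log T}{n}\Big)^{8n}.$$

Finally, if $\log T\le n$, then $\log T\le B$, because $\log(1+x)\ge x$ on $[0,1]$. If $\log T>n$, then $y=1+(\log T)/n\ge2$ and $(3y)^{8n}\le y^{24n}=2^{24B}$. ∎

### B.3 Covering numbers

**Proof of Theorem 3.** We modify an arbitrary automaton in three stages. Each changes every acceptance probability by at most $\gamma/3$.

First, mix every row of $\nu$ with the uniform distribution, giving the latter weight $\gamma/(3T)$. Coupling bounds the change by $\gamma/3$. All entries are now at least $\gamma/(3Tn)$.

Second, let $\eta=2^{-24B}\gamma/6$. Round each entry up to the nearest number $e^{-j\eta}$ with integer $j\ge0$, and normalize the rows. Each entry changes by a factor in $[e^{-\eta},e^\eta]$. By Lemma 1 and Theorem 2, the acceptance probabilities change by at most $2\eta\,2^{24B}=\gamma/3$.

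Third, round each $\phi(s)$ down to a multiple of $\gamma/3$.

The resulting automaton is determined by the integers $j$ and the rounded outputs. Therefore
$$\mathcal N(\gamma)\le\Big(1+\frac{\ln(3Tn/\gamma)}{\eta}\Big)^{kn^2}\Big(\frac4\gamma\Big)^n .$$
Bernoulli's inequality gives $2^B\ge1+\log T\ge2$. Since $n\le T$, we have $\ln(3Tn/\gamma)\le C2^B/\gamma$. Taking logarithms completes the proof. ∎

### B.4 Shattering

We begin with two states, where the information is stored in the order of magnitude of a transition probability.

**Lemma 8.** *For $k\ge2$ and $T\ge8$, the class $\mathcal F_{2,k,T}$ shatters at least $ck\log(1+\log T)$ words.*

**Proof.** Use states $\{0,1\}$ with $\phi(s)=s$. The $k$ words of length one are shattered, which handles bounded $T$. We may thus assume that $K=\lfloor\log_{100}(T/5)\rfloor\ge2$.

Form $\lfloor k/2\rfloor$ disjoint pairs of letters. A pair $(e_0,e_1)$ stores an integer $v\in[K]$ as follows: the letter $e_y$ sets the state to $y$ with probability $100^{-v}$, and otherwise leaves it unchanged.

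Given $\chi:[K]\to\{0,1\}$, form a word from blocks indexed by $u=K,K-1,\dots,1$, where block $u$ consists of $4\cdot100^u$ copies of $e_{\chi(u)}$. Its length is at most $5\cdot100^K\le T$. After block $v$, the state equals $\chi(v)$ except with probability at most $e^{-4}$. The later blocks change it with probability at most $4/99$. The acceptance probability is therefore within $1/4$ of $\chi(v)$.

Let $\chi(u)$ range over the lowest $\lfloor\log K\rfloor$ binary digits of $u-1$. Since different pairs store their integers independently, this shatters $\lfloor k/2\rfloor\lfloor\log K\rfloor$ words. ∎

**Proof of Theorem 4.** If $n$ is bounded by an absolute constant, then $D\le Ck\log(1+\log T)$ and Lemma 8 suffices. We may therefore assume that $n$, and hence $T\ge n^3$, exceeds a sufficiently large constant. Put $q=\lfloor n/360\rfloor\ge2$.

*Step 1: an automaton that executes commands.* Take source states $\alpha_1,\dots,\alpha_q$, target states $\beta_1,\dots,\beta_q$, and three states $\mathsf{in},\mathsf{yes},\mathsf{no}$. Add twelve *parking states* at each of the levels $1,\dots,q+4$. There are $Q=14q+51$ states in total. The following commands fix every state that they do not mention.

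- $\mathsf{move}(s,s')$ sends $s$ to $s'$.
- $\mathsf{fair}$ sends $\mathsf{in}$ to $\mathsf{yes}$ or $\mathsf{no}$ with equal probabilities.
- $\mathsf{clear}$ sends every target to $\mathsf{no}$.
- $\mathsf{data}_o$, for each of the $k$ letters $o$, sends $\alpha_i$ to $\beta_j$ with probability $\theta_{oij}\in[0,1/q]$, and to $\mathsf{no}$ with the remaining probability.

The initial state is $\mathsf{in}$, and $\phi$ is the indicator of $\mathsf{yes}$. Only the parameters $\theta_{oij}$ will depend on the labeling to be realized.

To implement the commands, identify the $Q$ states with $\mathbb Z_Q$ and add one extra state. Let $\mathsf{rot}$ add one on $\mathbb Z_Q$, let $\mathsf{lift}$ send $0$ to the extra state, and let $\mathsf{drop}$ send the extra state to $0$. Each fixes all other states. On $\mathbb Z_Q$, the command $\mathsf{move}(s,s')$ is the word
$$\mathsf{rot}^{-s}\ \mathsf{lift}\ \mathsf{rot}^{s-s'}\ \mathsf{drop}\ \mathsf{rot}^{s'},$$
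read from left to right, with exponents taken modulo $Q$.

Call two letters of the alphabet $0$ and $1$. Encode $\mathsf{data}_o$ as $1o$, and encode each of $\mathsf{rot},\mathsf{lift},\mathsf{drop},\mathsf{fair},\mathsf{clear}$ as $0$ followed by three bits. This prefix code has at most nine proper prefixes. An automaton that also remembers the current prefix uses at most $9(Q+1)\le n$ states. Each command costs at most $12Q\le2n$ letters.

*Step 2: composition of routines.* A *routine of level $j$* is a sequence of commands that takes $\mathsf{in}$ to $\{\mathsf{yes},\mathsf{no}\}$ and fixes all parking states of levels above $j$. We view it as a coin with outcome $1$ at $\mathsf{yes}$. The command $\mathsf{fair}$ is a routine of level zero. So is
$$\mathsf{move}(\mathsf{in},\alpha_i),\ \ \mathsf{data}_o,\ \ \mathsf{move}(\beta_j,\mathsf{yes}),\ \ \mathsf{clear},$$
whose success probability is $\theta_{oij}$.

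Consider a procedure with $N\ge1$ instructions and a register with at most six values. Each instruction flips a coin selected by the register, and then updates the register using the outcome. The instructions may all be different. The final register value determines the output bit. Suppose that all the coins are routines of level at most $j<q+4$, with at most $L$ commands each. We claim that the procedure can be implemented by a routine of level $j+1$ with at most $37NL$ commands.

Name the parking states of level $j+1$ as $z_1,\dots,z_6,z'_1,\dots,z'_6$. First move $\mathsf{in}$ to the state $z_a$ of the initial register value $a$. For each instruction, do the following for $a=1,\dots,6$: move $z_a$ to $\mathsf{in}$, run the coin selected by $a$, and move $\mathsf{yes}$ and $\mathsf{no}$ to the primed states of the two updated values. Then move every $z'_a$ to $z_a$.

The automaton remains parked during the five calls that do not match its register value. It therefore flips exactly one fresh coin per instruction. After the last instruction, move each $z_a$ to $\mathsf{yes}$ or $\mathsf{no}$. The number of commands is at most $7+N(6L+24)\le37NL$, which proves the claim.

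*Step 3: an amplifier.* Say that a coin has *bias* $x$ if its success probability is $(1+x)/2$. For $\ell\ge4$, the amplifier $\mathsf A_\ell$ performs $\ell2^\ell$ rounds of $\ell$ flips of a given coin. It outputs the common outcome of the first round whose flips all agree. If there is no such round, it outputs a fair bit.

This procedure has $\ell^22^\ell+1$ instructions. Six register values suffice: start of a round, run of zeros, run of ones, broken run, and the two decisions.

A round is unanimous with probability $\rho\ge2^{1-\ell}$. The output bias is the odd function
$$g_\ell(x)=\big(1-(1-\rho)^{\ell2^\ell}\big)\,\frac{(1+x)^\ell-(1-x)^\ell}{(1+x)^\ell+(1-x)^\ell}.$$
The fraction equals $\tanh(\ell\operatorname{artanh}x)$. Hence $g_\ell(x)\ge(1-e^{-2\ell})\tanh(\ell x)$ for $x\ge0$. In particular,
$$g_\ell(x)\ge\tfrac12\min\{\ell x,1\}\quad(x\ge0),\qquad g_\ell(x)\ge1-3e^{-\ell}\quad(x\ge\tfrac12).\tag{4}$$

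*Step 4: storing and reading bits.* Fix integers $2\le d\le q$ and $h\ge1$. Put $\ell=2^{h+1}$ and $b=dh-1$. For each triple $(o,i,j)$, store an arbitrary integer $v\in\{0,\dots,2^b-1\}$ by choosing $\theta_{oij}$ so that
$$1-(1-\theta_{oij})^q=p,\qquad p=v\,2^{-b-1}.$$
We have $\theta_{oij}\le1/q$, because $p<1/2$ and $(1-1/q)^q<1/2$.

At level one, the OR of $q$ flips of the coin $\theta_{oij}$ has success probability $p$. For $1\le u<2^b$, put $p_u=(2u-1)2^{-b-2}$. Comparing $b+2$ fair bits with a fixed binary expansion gives a level-one coin with success probability $1-p_u$.

At level two, choose between these two coins using a fair bit. The resulting bias is $p-p_u$. Its magnitude is at least $2^{-b-2}$, and it is positive exactly when $v\ge u$.

Apply $\mathsf A_\ell$ to this coin $d$ times, in a nested fashion. By (4), the sign of the bias is preserved and its magnitude becomes at least
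$$\min\{2^{dh}\,2^{-b-2},\ 1/2\}=1/2.$$
Then apply $\mathsf A_{b+4}$ once. We obtain a routine of level $d+3$ that decides whether $v\ge u$, with error at most $\frac32e^{-b-4}\le2^{-b}/4$.

To read a specified binary digit of $v$, initialize the register to zero and run these tests for $u=1,\dots,2^b-1$. Whenever test $u$ succeeds, overwrite the register with the specified digit of $u$. With probability at least $3/4$, all tests are correct, and the register ends at that digit of $v$.

This is a routine of level $d+4\le q+4$. Its word depends on $(o,i,j)$ and on the digit position, but not on the stored integers. Hence $kq^2b$ words are shattered.

*Step 5: length of the words.* Routines of level two have $O(q+b)$ commands. Each application of $\mathsf A_\ell$ multiplies the length by $2^{O(\ell)}$. The last two levels multiply it by $2^{O(b)}$. Since $b\le d\ell$, every word has at most $n^22^{C_1d\ell}$ letters, for an absolute constant $C_1$.

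Set $\lambda=(\log T)/(3C_1)$, which we may assume is at least $8$. Choose
$$d=\min\{q,\lfloor\lambda/4\rfloor\},$$
and let $\ell$ be the largest power of two not exceeding $\lambda/d$. Then $d\ge2$, $\ell\ge4$, and the words have length at most $n^2T^{1/3}\le T$.

Since $\log(\lambda/d)\le h+2\le3h$, we have
$$b\ge\frac{dh}2\ge\frac d6\log\frac\lambda d .$$
If $d=q$, this is at least $(q/12)\log(1+\lambda/q)$. Otherwise $d\ge\lambda/8$, and $b\ge\lambda/24$. In both cases, $b\ge cq\log(1+\lambda/q)$.

The function $(q,\lambda)\mapsto q\log(1+\lambda/q)$ is increasing in each argument and homogeneous of degree one. As $q\ge cn$ and $\lambda\ge c\log T$, it follows that $b\ge cB$. Thus $kq^2b\ge cD$. ∎

### B.5 Sample complexity results

We include the standard passage from shattering to a lower bound, since it must cover improper learners.

**Lemma 9.** *If $\mathcal F$ shatters $d\ge1$ points, $\varepsilon\le1/16$ and $\delta\le1/10$, then*
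$$m(\mathcal F,\varepsilon,\delta)\ge c\,\frac{d+\log(1/\delta)}{\varepsilon^2}.$$

**Proof.** Put $\eta=4\varepsilon\le1/4$ and draw $\omega$ uniformly from $\{-1,1\}^d$. Let $X$ be uniform on the shattered points, with $\mathbb P(Y=1\mid X=x_i)=1/2+\eta\omega_i$. Every predictor satisfies
$$L(f)=\tfrac12-\eta Z(f),\qquad Z(f)=\frac1d\sum_{i=1}^d\omega_i\big(2f(x_i)-1\big)\in[-1,1].$$
Some $f\in\mathcal F$ has $Z(f)\ge1/2$. A successful learner therefore has $Z(\hat f)\ge1/4$ with probability at least $1-\delta$, for every $\omega$. In particular, $\mathbb EZ(\hat f)\ge1/8$.

Changing one coordinate of $\omega$ changes the law of $m$ examples by at most $16m\eta^2/d$ in Kullback–Leibler divergence. Pinsker's inequality gives
$$\mathbb E\big[\omega_i(2\hat f(x_i)-1)\big]\le\sqrt{8m\eta^2/d}$$
for every $i$. Hence $m\ge d/(512\eta^2)$.

Now apply the same construction to a single shattered point. The sign of $2\hat f(x_1)-1$ identifies $\omega_1$ with error at most $\delta$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-16m\eta^2}$, so $m\ge c\log(1/\delta)/\varepsilon^2$. Combining the two bounds proves the lemma. ∎

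**Proof of Theorem 5.** The lower bound follows from Theorem 4 and Lemma 9.

For the upper bound, the loss takes values in $[0,1]$ and is 1-Lipschitz in the prediction. Theorem 3 therefore also bounds the covering numbers of the loss class. Let $\widehat L$ be the empirical risk. Symmetrization, Dudley's entropy integral and the bounded differences inequality (Wainwright, 2019, Chapters 4 and 5) give, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F_{n,k,T}}|\widehat L(f)-L(f)|\le\frac C{\sqrt m}\Big(\int_0^1\sqrt{\log\mathcal N(\gamma)}\,d\gamma+\sqrt{\log(2/\delta)}\Big)\le C\sqrt{\frac{D+\log(1/\delta)}m}.$$
An empirical risk minimizer exists by compactness of the parameter space, and its excess risk is at most twice this quantity. ∎

## Appendix C. Results related to noisy recurrent networks

**Proof of Theorem 6.** We construct networks with activation $\frac12\operatorname{sign}$ that err with probability at most $1/8$. Every unit will have a nonzero weight vector, so its preactivation is almost surely nonzero. If all weights are multiplied by a factor tending to infinity, the corresponding sigmoid network converges almost surely to this network, by induction over layers and time. Dominated convergence then gives the required shattering with finite weights.

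*Step 1: reliable Boolean operations.* Represent a bit by a *bundle* of $r=\lceil C\log T\rceil$ coordinates, all equal to $1/2$ or all equal to $-1/2$. Since $\sigma\le1$, the average noise on a bundle exceeds $1/8$ in magnitude with probability at most $2e^{-r/128}$. At most $wT\le T^2$ bundles are read during a run. For large $C$, with probability at least $15/16$ this happens to none of them.

On that event, a unit copies a bit by taking the sign of its bundle average. It computes the NAND of two bits as $\frac12\operatorname{sign}(\bar z_0-\bar z_1-\bar z_2)$, where $\bar z_1,\bar z_2$ are their noisy averages and $\bar z_0$ is that of a bundle representing the constant $1$. Repeating a unit $r$ times produces a new bundle. Thus a Boolean circuit of size $\mathrm{polylog}(T)$ can be implemented by layers with $\mathrm{polylog}(T)$ weights in total.

*Step 2: coins stored in the first layer.* The recurrent state holds a counter with $O(\log T)$ bits. The input supplies another $O(\log T)$ bits: the constant $1$, a flag marking $t=1$, a coin index and a digit position. Together, these bundles occupy $J=\Theta(\log^2T)$ coordinates. The input also has $q=\lfloor w/(4J)\rfloor$ selector coordinates and one dummy coordinate equal to zero.

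The first layer copies the bundles and has $J$ further units. Unit $j$ has weights $W_{ji}\in[0,\sigma/\sqrt q]$ on the selectors. Its only other nonzero weight, if any, is on the dummy coordinate, and is chosen to make the Euclidean norm of the row equal to one. When selector $i$ equals $1/2$ and the others equal zero, this unit is positive with probability $\Phi(W_{ji}/(2\sigma))$, where $\Phi$ is the standard normal distribution function.

The second layer copies the bundles again. It also turns the sign of the noisy output of each unit $j$ into a bundle, using $r$ identical units that read the same noisy coordinate. The resulting bit equals one with probability
$$p_{ji}=\frac12+\Big(2\Phi\Big(\frac1{2\sigma}\Big)-1\Big)\Big(\Phi\Big(\frac{W_{ji}}{2\sigma}\Big)-\frac12\Big),$$
independently over time. The first factor exceeds $1/3$, and $\Phi'\ge1/3$ on $[0,1/2]$. Hence the numbers $p_{ji}$ can be chosen independently anywhere in $[\frac12,\frac12+\frac1{18\sqrt q}]$.

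*Step 3: reading the coins.* Put $\Delta=2^{-\lceil0.4\log T\rceil}$ and $b=\lfloor(\log T)/8\rfloor$. Since $q\le\sqrt T$, we have $2^b\Delta\le1/(18\sqrt q)$ for large $T$. We can therefore store arbitrary integers $v_{ji}\in\{0,\dots,2^b-1\}$ by setting $p_{ji}=1/2+v_{ji}\Delta$.

The remaining layers implement a Boolean circuit of size $\mathrm{polylog}(T)$. It clears the counter when $t=1$, so the initial contents are irrelevant. It then adds the selected coin to the counter and outputs the requested binary digit of the integer nearest to
$$\frac{\text{counter}/T-1/2}{\Delta}.$$
For each $i$, $j$ and digit position, take the sequence that supplies these choices at all $T$ steps. By Hoeffding's inequality, the nearest integer at time $T$ equals $v_{ji}$, except with probability at most $2e^{-T\Delta^2/2}\le1/16$. Including the failure event of Step 1, the error is at most $1/8$.

The number of weights is at most $2Jq+\mathrm{polylog}(T)\le w$, and the number of shattered sequences is $qJb\ge cw\log T$. Lemma 9 gives the sample complexity bound.

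Finally, the ramp loss dominates the classification error. On the shattered sequences, the constructed networks satisfy $|\mathbb E y_T|\ge1/4$, so for them the two losses coincide when the margin is at most $1/4$. The proof of Lemma 9, applied to the learner's thresholded prediction, gives the same lower bound for the ramp loss. ∎
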